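# Environment Optimization near the Completeness Threshold for Multi-Agent Navigation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Environment optimization rearranges obstacles, keeping their total area, so that a team of agents can reach its goals. Gao and Prorok proved that a spare area of $2n\hat r d_{\max}$ suffices for $n$ well-separated discs of radius at most $\hat r$, where $d_{\max}$ is the largest distance between the starting and destination regions. With less area, their distance bounds grow with each agent's priority rank. We show that this growth can be avoided arbitrarily close to the exact completeness threshold. Consider well-separated equal discs in a convex planar environment, with freely reshapeable obstacles and centrally planned motion. Suppose the free area is $1+\varepsilon$ times the threshold for completing the tasks at all, where $0<\varepsilon\le1$. Then one static layout lets every agent travel $O(1/\varepsilon)$ times its own straight-line distance and arrive within $O(1/\varepsilon^8)$ times its own straight-line time, waiting included. The constants are absolute, and the distance bound is optimal in $\varepsilon$. For arbitrary radii, a spare area of $O(\sqrt n\,\hat r d_{\max})$ gives constant factors, and this order is necessary in the worst case. We also treat obstacles that move during navigation, for well-separated equal discs in a sufficiently wide rectangle. There we determine the achievable prioritized deadlines up to a constant factor when the spare area is small.

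## I. Introduction

How well a team of robots navigates depends on the layout of its workspace. When the layout can be reconfigured, free space becomes a resource that the agents share. Shared corridors save space, but they also lengthen routes and create queues. It is therefore natural to ask how much more space fast navigation needs than successful navigation.

Gao and Prorok [1], [2] introduced a model in which obstacles may be reshaped but not removed. Their offline completeness theorem [1, Thm. 1] reserves one corridor per agent and asks for a spare area of $2n\hat r d_{\max}$. Its prioritized version [1, Thm. 3] lets agents share corridors, with a distance bound that accumulates a detour term for each successive agent. Neither theorem bounds arrival times. Their online theorems [1, Thms. 2 and 4] either move obstacles at a rate proportional to $n$ or divide a smaller rate among the agents.

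This paper compares the resources used with the least that the given instance permits. Our contributions are the following.

(i) For well-separated discs in a convex environment, we take any corridor system that is wide enough for the largest disc and enlarge its area by an $\varepsilon$ fraction. Every agent is then within a factor $O(1/\varepsilon)$ of its straight-line distance and $O(1/\varepsilon^8)$ of its straight-line time. For equal radii, this applies at $1+\varepsilon$ times the exact completeness threshold [Thm. 1].

(ii) We deduce that the hypothesis of [1, Thm. 1] already permits constant factors in both distance and time, and that $n$ can be replaced by $O(\sqrt n)$ in it [Cor. 1]. The orders $\sqrt n$ and $1/\varepsilon$ are optimal [Thm. 2].

(iii) For well-separated equal discs in a sufficiently wide rectangle, we bound the online navigation time in terms of a Steiner forest. The changing rate needed to finish in time $O(d_{\max}/v)$ at speed $v$ has worst-case order $\sqrt n$ rather than $n$ [Thm. 3].

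(iv) In the same online setting with little spare area, one schedule meets every achievable sequence of priority-ordered deadlines up to an absolute factor [Thm. 4].

**Related work.** The completeness proofs in [1], [2] rest on the well-formed infrastructures of Čáp et al. [3]. Later work optimizes the environment jointly with policies or trajectories [4], [5]. We know of no earlier bound on individual arrival times, independent of $n$, in a workspace of nearly minimal area.

The closest result on time is due to Demaine et al. [6]. They move well-separated labeled discs in the obstacle-free plane within a constant multiple of the largest straight-line time. They do not limit the area used, and they do not need starts to be separated from goals, as we and [1] do. Solomon and Halperin [7] and Agarwal et al. [8] bound total path length in a given workspace, using free space around each start and goal to pass resting robots. Our Lemma 1 is a simple form of that idea.

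The closest results on space concern light spanners, which treat agents as points that never collide. The trade-off between length $1+\varepsilon$ and stretch $O(1/\varepsilon)$ is classical for planar point sets [9]. We obtain shortcuts by combining Klein's subset spanner [10] with the reweighting of Bartal, Filtser and Neiman [11]. The $\sqrt n$ bound on network length is Few's argument [12]. Our online scheme uses the idea of shallow-light trees [13] and permutation routing on grids [14]. The main new step is to pass arbitrarily many discs through a nearly minimal corridor system without a delay factor that grows with $n$.

## II. Problem Formulation

We use the model of [1]. The environment $\mathcal E\subset\mathbb R^2$ is compact and convex. Convexity is implicit in [1], whose corridors are straight. The starting region $\mathcal S$, destination region $\mathcal D$ and obstacle region $\Delta$ are disjoint measurable subsets of $\mathcal E$. The *free area* is $|\mathcal E\setminus\Delta|$, and the *spare area* is
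$$F=|\mathcal E\setminus(\Delta\cup\mathcal S\cup\mathcal D)|.$$

Agent $A_i$ is a disc of radius $r_i>0$ that must move from $\mathbf s_i\in\mathcal S$ to $\mathbf d_i\in\mathcal D$ at speed at most $v$. The $n$ agents are indexed by decreasing priority. We call the $2n$ starts and goals *terminals*, and write $r_z$ for the radius of the agent that owns terminal $z$. Put $\hat r=\max_i r_i$ and $\ell_i=\|\mathbf s_i-\mathbf d_i\|$. Let $d_{\max}$ be the supremum of the distances between points of $\mathcal S$ and points of $\mathcal D$. The closed disc with center $x$ and radius $a$ is $B(x,a)$, and $B(a)=B(0,a)$.

A motion is collision-free if the bodies stay in $\mathcal E$ and their interiors avoid each other and the obstacles. Trajectories are planned centrally and followed exactly. Let $L_i$ be the distance traveled by $A_i$, and $T_i$ the time from which it rests at $\mathbf d_i$. All agents share one clock, so $T_i$ includes waiting. Every motion has $L_i\ge\ell_i$ and $T_i\ge\ell_i/v$.

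For a set $J$ of agents, let $W(J)$ be the least length of a finite union of segments that connects $\mathbf s_i$ to $\mathbf d_i$ for every $i\in J$. A minimizer is a Steiner forest and lies in the convex hull of the terminals. Write $W_i=W(\{1,\dots,i\})$ and $W=W_n$. The letters $C,c$ and the symbols $O(\cdot),\Omega(\cdot)$ refer to positive absolute constants.

**Problem 1** (Unprioritized Environment Optimization). *Determine the resources needed for all agents to reach their goals with bounded loss in distance and time.*

**Problem 2** (Prioritized Environment Optimization). *For given resources, determine which ordered performance bounds $C_1\le\dots\le C_n$ can be guaranteed.*

Sec. III treats Problem 1 and Sec. IV treats Problem 2. Sec. V collects the tools used in the proofs, which are given in the appendices.

## III. Completeness of Unprioritized System

### A. Offline Environment Optimization

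Before the agents move, $\Delta$ may be replaced by any measurable subset of $\mathcal E\setminus(\mathcal S\cup\mathcal D)$ of the same area. Hence a measurable set $U\subset\mathcal E$ can be cleared whenever $|U\setminus(\mathcal S\cup\mathcal D)|\le F$. The following condition is a consequence of [1, Asm. 1] and the disjointness of $\mathcal S$ and $\mathcal D$.

**Assumption 1.** *Any two terminals satisfy $\|z-z'\|\ge r_z+r_{z'}+2\hat r$, and every terminal satisfies $B(z,r_z+2\hat r)\subset\mathcal S\cup\mathcal D$.*

The *tube* of a set $\Gamma$ is $N(\Gamma)=\Gamma+B(\hat r)$. A *route system* is a compact set $\Gamma$ with $N(\Gamma)\subset\mathcal E$ that contains a path from $\mathbf s_i$ to $\mathbf d_i$ for each $i$. Define
$$F(\Gamma)=|N(\Gamma)\setminus(\mathcal S\cup\mathcal D)|,\qquad F^*=\inf_\Gamma F(\Gamma),\qquad \Phi^*=F^*+|\mathcal S\cup\mathcal D|.$$
For equal radii, the trajectories of a successful motion form a route system whose tube is free up to a null set. In that case no layout with free area below $\Phi^*$ is complete, however much time is allowed.

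**Theorem 1.** *Let Assumption 1 hold, let $\Gamma$ be a route system, and let $0<\varepsilon\le1$. If*
$$F\ge F(\Gamma)+\varepsilon|N(\Gamma)|,\tag{1}$$
*then there are a static layout that leaves $N(\Gamma)$ free and a collision-free motion in it with*
$$L_i\le\frac{C\ell_i}{\varepsilon},\qquad T_i\le\frac{C\ell_i}{\varepsilon^8v}\qquad\text{for all } i.\tag{2}$$
*In particular, (2) can be achieved whenever $|\mathcal E\setminus\Delta|\ge(1+\varepsilon)\Phi^*$.*

*Proof.* See Appendix A.

For equal radii, Theorem 1 shows that $\Phi^*$ is the exact completeness threshold. Any fixed relative surplus over it brings all agents at once within a constant factor of what each could achieve alone in an empty plane. The regions $\mathcal S$ and $\mathcal D$ may have any shape, and the lengths $\ell_i$ may differ widely. Taking $\Gamma$ to be a Steiner forest gives explicit conditions.

**Corollary 1.** *Let Assumption 1 hold and let $0<\varepsilon\le1$. All tasks can be completed if $F\ge2\hat rW$, and (2) can be achieved if $F\ge(2+\varepsilon)\hat rW$. Moreover,*
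$$W(J)\le\min\{|J|,\;2\sqrt{|J|}+6\}\,d_{\max}\tag{3}$$
*for every $J$. One can achieve $L_i=O(\ell_i)$ and $T_i=O(\ell_i/v)$ for all $i$ whenever*
$$F\ge\min\{2n,\;6\sqrt n+18\}\,\hat r d_{\max}.\tag{4}$$

*Proof.* See Appendix B.

Condition (4) is never more demanding than the hypothesis of [1, Thm. 1], and it yields distance and time guarantees in addition to completeness. The next theorem limits further improvement.

**Theorem 2.** *The following hold among instances with equal radii that satisfy Assumption 1.*

*(a) For every $0<\varepsilon\le1/15$ there is an instance in which every successful motion, in every layout of free area at most $(1+\varepsilon)\Phi^*$, has $L_i>\ell_i/(15\varepsilon)$ for some $i$.*

*(b) For every $n$ there is an instance with $W=\Omega(\sqrt n\,d_{\max})$ and $F^*=\Omega(\sqrt n\,\hat r d_{\max})$.*

*Proof.* See Appendix C.

Thus some surplus is needed in Theorem 1, and its distance bound has the right order. For time, the best exponent of $1/\varepsilon$ lies between 1 and 8. We do not determine it.

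### B. Online Environment Optimization

Now the obstacle region $\Delta(t)\subset\mathcal E$ changes during navigation. It starts at the given $\Delta$, keeps its area, and obeys
$$|\Delta(t)\setminus\Delta(t')|\le\dot\Delta\,|t-t'|,$$
where $\dot\Delta>0$ is the *capacity*. As in [1], $\mathcal S$ and $\mathcal D$ are now the unions of the bodies placed at the starts and at the goals, and obstacles may be moved onto vacant parts of them.

**Assumption 2.** *All radii equal $r$. The environment is a rectangle with both sides at least $Mr$, where $M$ is an absolute constant fixed in Appendix D. Terminals are at least $4r$ from each other and at least $3r$ from $\partial\mathcal E$.*

**Theorem 3.** *Let Assumption 2 hold. Suppose that the agents of a nonempty set $J$ are at their starts and that each other agent rests at one of its terminals. From any current obstacle configuration, the agents of $J$ can be brought to their goals in time*
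$$C\Big(\max_{i\in J}\frac{\ell_i}{v}+\frac{rW(J)}{\dot\Delta}\Big)\tag{5}$$
*without moving the others. Conversely, any scheme that begins in the initial configuration and delivers $J$ by time $T$ satisfies*
$$F+\dot\Delta\,T\ge c\,rW(J).\tag{6}$$

*Proof.* See Appendix D.

The upper bound holds even when $F=0$. By (3), whose proof uses only the positions of the terminals, a capacity of $\sqrt n\,rv$ delivers all agents in time $O(d_{\max}/v)$. The terminals of Theorem 2(b), with $F=0$, show that this order is necessary. In comparison, [1, Thm. 2] asks for a capacity of $2nrv$. That theorem keeps prescribed trajectories and does not require Assumption 2, whereas our saving comes from rerouting agents into convoys.

## IV. Completeness of Prioritized System

### A. Offline Prioritized Environment Optimization

When space is scarce, Theorem 1 can be applied to the agents of highest priority.

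**Corollary 2.** *Let Assumption 1 hold, let $1\le b\le n$, and let $0<\varepsilon\le1$. If $F\ge(2+\varepsilon)\hat rW_b$, then $A_1,\dots,A_b$ can reach their goals while the others rest, with*
$$L_i\le C_i:=\frac C\varepsilon\max_{j\le i}\ell_j,\qquad T_i\le\frac{C_i}{\varepsilon^7v}\qquad(i\le b).$$
*The same holds with $b=n$ if $|\mathcal E\setminus\Delta|\ge(1+\varepsilon)\Phi^*$.*

*Proof.* See Appendix B.

The bounds $C_i$ are ordered by priority and never exceed $Cd_{\max}/\varepsilon$. Unlike those of [1, Thm. 3], they do not accumulate with the rank, and they do not require the starts and the goals to form two distant clusters [1, Asm. 4]. The bounds in [1] have explicit constants and count only travel outside $\mathcal S\cup\mathcal D$, so they can be smaller in particular instances.

### B. Online Prioritized Environment Optimization

With limited capacity, priorities do affect arrival times. The relevant quantity for $A_i$ is the forest length $W_i$.

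**Theorem 4.** *Under Assumption 2, there is one online scheme with*
$$T_i\le C\Big(\frac{\ell_i}{v}+\frac{rW_i}{\dot\Delta}\Big)\qquad\text{for all } i.\tag{7}$$
*If any scheme meets deadlines $C_1\le\dots\le C_n$, then this scheme has $T_i=O(C_i)$ for every $i$ with $F\le c\,rW_i/2$, where $c$ is the constant in (6).*

*Proof.* See Appendix E.

When $F\le c\,r\ell_1/2$, Theorem 4 settles Problem 2 for arrival times up to an absolute factor. This covers the deadlines of [1, Thm. 4], which are inversely proportional to priority. At capacity $2brv$, the proof in [1] gives the last agent a deadline of order at least $nT/b$, where $T$ is the duration of the motion without obstacles. By (3) and (7), agent $A_i$ needs only time $O\big((\ell_i+\sqrt i\,d_{\max}/b)/v\big)$.

**Remark 1.** These are existence results for freely reshapeable obstacles and agents without acceleration limits. The constants are large and have not been optimized.

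## V. Methodology

From now on we choose units with $\hat r=v=1$, except in the two examples of Appendix C. Terminals are then more than 2 apart.

### A. Sparse Plans

We first plan as if resting agents were absent, and repair the plan afterwards.

**Definition 1** (Sparse plan). *A sparse plan for a set of agents gives each of them a time interval, during which it is* active*, and a 1-Lipschitz route from its start to its goal on that interval. Simultaneously active agents must be at least 10 apart. Inactive agents rest at their terminals.*

**Lemma 1.** *Suppose that $\|z-z'\|\ge r_z+r_{z'}+2$ for any two terminals. Then a sparse plan can be converted into a motion without collisions between agents. Lengths and times grow by a factor of at most $\pi/2$, and each center stays within 4 of its planned position. The bodies stay in the tubes of the routes and the discs $B(z,r_z+2)$.*

*Proof.* See Appendix F.

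### B. Graph Tools

We use two published results.

**Fact 1** (Klein [10]). *Let $V$ be a set of vertices in a connected planar graph with nonnegative edge weights. Some subgraph preserves all distances between vertices of $V$ within a factor 2 and has weight at most an absolute constant times that of a minimum Steiner tree for $V$.*

**Fact 2** (Alon, Chung and Graham [14]). *Any permutation of tokens on the vertices of a $p\times q$ grid can be realized in $O(p+q)$ rounds, each of which swaps tokens along disjoint edges.*

## VI. Conclusion

For well-separated equal discs in a convex environment, navigation within constant factors of straight-line motion needs only slightly more free area than completeness does. In the online setting of Assumption 2 with little spare area, the Steiner forests of the priority prefixes determine the achievable ordered deadlines up to a constant. It remains open whether the time factor in Theorem 1 can be reduced to $O(1/\varepsilon)$, and whether decentralized planners can attain similar guarantees.

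## Appendix A. Proof of Theorem 1

We extract a short skeleton from the tube and add shortcuts to it. We then divide the agents into groups with nearly equal starts and goals. Small groups move in single file, and large groups receive additional lanes. Throughout, $\alpha=|N(\Gamma)|$, and $\lambda\ge1$ is an integer chosen at the end. The unit discs around the starts are disjoint, so $n\le\alpha/\pi$.

**Skeleton.** The set $\Gamma$ may be arbitrarily long compared with $\alpha$, so we first replace it.

**Lemma 2.** *There is a polygonal route system $\Gamma_0\subset\operatorname{conv}\Gamma$ of length $O(\alpha)$ with $|N(\Gamma_0)\setminus N(\Gamma)|\le\alpha/\lambda$.*

*Proof.* Since $N(\Gamma)$ is compact, we can fix $\eta\in(0,1)$ with $|N(\Gamma)+B(3\eta)|\le\alpha+\alpha/\lambda$. Inscribe polygonal paths, lying within $\eta$ of $\Gamma$, in the $n$ paths of $\Gamma$. Let $\Gamma'$ be their union and $\Pi$ its convex hull. Choose a finite $\eta$-dense subset $P$ of $N(\Pi)\setminus N(\Gamma')$ and put
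$$\mathcal C=\{x\in\Pi:\|x-p\|\ge1\text{ for all }p\in P\}\supset\Gamma'.$$
For $x\in\mathcal C$, every point at distance less than $1-\eta$ from $x$ belongs to $N(\Gamma')$. Hence $N(\mathcal C)\subset N(\Gamma)+B(2\eta)$ and $|N(\mathcal C)|\le2\alpha$.

Let $Y$ be the union of the boundaries $\partial(\mathcal C\cap Q)$ over the closed squares $Q$ of the unit grid. By packing, $O(\alpha)$ squares meet $\mathcal C$. Each contributes straight pieces of total length at most 4, lying on $\partial(\Pi\cap Q)$. The remaining pieces are arcs of unit circles centered in $P$. The sector spanned by such an arc lies in $N(\mathcal C)$ and in the Voronoi cell of its center, and its area is half the length of the arc. So the arcs have total length at most $4\alpha$.

The set $\mathcal C\cap Q$ is bounded by finitely many segments and arcs. Its complement is connected, because $\Pi\cap Q$ is compact and convex and no open unit disc fits in $Q$. Each component of $\mathcal C\cap Q$ therefore has a connected boundary. Components from different squares can meet only on their boundaries. It follows that the part of $Y$ in any component of $\mathcal C$ is connected.

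Attach each terminal to $Y$ by a segment in $\mathcal C$ of length at most 1. Finally, replace the arcs by inscribed polygonal paths within distance $\eta$, keeping all junctions. The resulting $\Gamma_0$ has length $O(\alpha+n)=O(\alpha)$, and its tube lies in $N(\Gamma)+B(3\eta)$. ∎

**Shortcuts.** We repeatedly use the following observation. Adding a segment of length $l$ with one end in a set increases the area of its tube by at most $2l$.

**Lemma 3.** *There are connected polygonal networks $G_\nu\subset\operatorname{conv}\Gamma$, compact subsets $Z_\nu\subset G_\nu$, and an index $\nu(i)$ for each agent, with these properties.*

*(i) Both terminals of $A_i$ lie in $G_{\nu(i)}\setminus Z_{\nu(i)}$, and $\nu(i)=\nu(j)$ if $\|\mathbf s_i-\mathbf s_j\|\le\min(\ell_i,\ell_j)/\lambda$.*

*(ii) Any $x,y\in G_\nu\setminus Z_\nu$ are joined in $G_\nu$ by a path of length at most $12\lambda(\|x-y\|+1)$.*

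*(iii) The union of all the sets $N(G_\nu)$ and $Z_\nu+B(51)$ has area $O(\alpha/\lambda)$ outside $N(\Gamma)$.*

*Proof.* Start from $\Gamma_0$. For each pair $i,j$ as in (i), add the segment $\mathbf s_i\mathbf s_j$ if its ends are not yet connected. The added segments form a forest on the components of $\Gamma_0$. Root this forest and charge each segment to its child component. That component contains a full route for $A_i$ or $A_j$, so it is at least $\lambda$ times as long as the segment. The added length is thus $O(\alpha/\lambda)$. Let $H_\nu$ be the resulting components that contain terminals. This defines $\nu(i)$.

Subdivide $H_\nu$ into edges of length at most 1, and let $V$ be its vertex set. Draw all segments between points of $V$, merge overlaps, and make each crossing a vertex. In this planar graph, an edge of length $l$ gets weight $l/\lambda$ if it lies in $H_\nu$, and weight $l$ otherwise. Apply Fact 1 and keep the component of the subgraph that contains $V$. Let $G_\nu$ be its union with $H_\nu$. Then
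$$\operatorname{len}(G_\nu\setminus H_\nu)=O(\operatorname{len}(H_\nu)/\lambda),\tag{8}$$
and any $u,w\in V$ are joined in $G_\nu$ by a path of length at most $2\lambda\|u-w\|$.

Let $Z_\nu$ consist of the points whose distance from $H_\nu$ along $G_\nu$ is at least 1. Then (i) holds. Every other point of $G_\nu$ is within 2 of $V$ along $G_\nu$. This gives the bound $4+2\lambda(\|x-y\|+4)$, and hence (ii).

For (iii), the observation above and (8) handle the tubes. Take a maximal subset of $Z_\nu$ with mutual Euclidean distances greater than 2. From each of its points, follow a shortest path toward $H_\nu$ for length 1. These paths are disjoint and lie outside $H_\nu$ except possibly at their ends. The subset therefore has at most $\operatorname{len}(G_\nu\setminus H_\nu)$ points. Discs of radius 53 around them cover $Z_\nu+B(51)$. ∎

Two agents can collide even when they are far apart along a network. The next lemma removes this possibility, also on the shortcuts. Put $h=712\lambda$.

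**Lemma 4.** *Let $G$ be a connected polygonal network and $Z\subset G$ a compact set for which property (ii) holds. Let $X$ be the union of $G$ and all segments of length at most 50 from a point of $Z$ to a point of $G$. Then $N(X)\subset N(G)\cup(Z+B(51))$, and the shortest-path metric of $X$ satisfies*
$$\|x-y\|\le25\ \Longrightarrow\ d_X(x,y)\le h\qquad(x,y\in X).\tag{9}$$

*Proof.* The inclusion is immediate, and shortest paths exist because $X$ is compact and rectifiably connected. Two points of $G$ at distance at most 50 have $d_X\le612\lambda$, either by (ii) or through an added segment.

The points $x,y$ lie on segments $I,I'\subset X$ of length at most 50 with ends in $G$, where a point of $G$ counts as a degenerate segment. If $I$ and $I'$ meet, each has an end within 25 of a common point. Otherwise their distance, which is at most 25, is attained at an end of one of them. In both cases, some end of $I$ is within 50 of some end of $I'$. So $d_X(x,y)\le100+612\lambda\le h$. ∎

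**Groups.** The *scale* of $A_i$ is the power of two $D\ge2$ with $D\le\ell_i<2D$. For each scale, partition the plane into square tiles of diameter
$$a=\frac{D}{1000\lambda}.$$
A *group* consists of the agents with the same scale, the same start tile and the same goal tile. By (i), they share one pair $(G,Z)=(G_\nu,Z_\nu)$.

We claim that a group of $m$ agents has a sparse plan with these properties:

- its duration is $O(\lambda^2D)$;
- its routes lie in $\operatorname{conv}\Gamma$ and have length $O(\lambda D)$;
- the tubes of its routes add area $O(m/\lambda)$ to the set in (iii).

If $a\le2$, then $m=1$ and (ii) proves the claim. Assume $a>2$, so that $D>2000\lambda$. By (ii), any two starts of the group are joined in $G$ within length $\delta=18\lambda a=0.018D$, and so are any two goals. Also $h<0.356D$, and therefore
$$8\delta+h<D.\tag{10}$$
Fix one agent of the group, with terminals $\mathbf s,\mathbf d$, and put $\mu=\lambda D$.

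**Small groups ($m\le\mu$).** Form $X$ from $(G,Z)$. Let $\gamma:[0,\Lambda]\to X$ be a shortest path from $\mathbf s$ to $\mathbf d$, parametrized by length. Then $D\le\Lambda=O(\lambda D)$. Define
$$\varphi(x)=\max_u\{u-2d_X(x,\gamma(u))\},\qquad \psi(x)=\min_u\{u+2d_X(x,\gamma(u))\}.$$
Both functions are 2-Lipschitz for $d_X$, and both equal $u$ at $\gamma(u)$.

For a start $\mathbf s_i$, choose a maximizer $u$ in the definition of $\varphi(\mathbf s_i)$. Call a shortest path from $\mathbf s_i$ to $\gamma(u)$ the *approach* of $A_i$. Along it, $\varphi$ increases at rate exactly 2: the same $u$ gives at least this rate, and the Lipschitz bound gives at most this rate. The length $e$ of the approach satisfies $u-2e\ge-2\delta$ and $e\ge u-\delta$. Hence $u\le4\delta$ and $e\le3\delta$, and the approach stays within $d_X$-distance $4\delta$ of $\mathbf s$.

Symmetrically, $\psi$ defines an *exit* from some $\gamma(u')$ with $u'\ge\Lambda-4\delta$ to $\mathbf d_i$. The exit stays within $4\delta$ of $\mathbf d$, and $\psi$ increases along it at rate 2.

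Each agent follows its approach, then $\gamma$, then its exit. Define its *progress* as $\varphi$ on the first two parts and $\psi$ on the last two. Progress lies in $[-2\delta,\Lambda+2\delta]$ and increases at rate at least 1 per unit length. Move the $j$th agent of the group so that its progress at time $t$ is $t-2\delta-3hj$. Its speed is at most 1.

Two active agents differ in progress by at least $3h$. If neither is on its exit, then $\varphi$ shows that their $d_X$-distance exceeds $h$. If neither is on its approach, $\psi$ shows the same. In the remaining case, their $d_X$-distance is at least $\Lambda-8\delta>h$ by (10). So the plan is sparse by (9). It lasts $O(\Lambda+hm)=O(\lambda^2D)$ and needs no additional area.

**Large groups ($m>\mu$).** Choose coordinates with $\mathbf s=(0,0)$ and $\mathbf d=(\ell,0)$, where $D\le\ell<2D$. The function
$$\sigma(x,y)=\frac{\ell y}{\ell-x}\qquad(x<\ell)$$
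is constant on rays from $\mathbf d$. All starts of the group lie in the convex set $\{x\le2\ell/3,\ |\sigma|\le2a\}$. On this set $|\partial_y\sigma|\le3$ and $|\partial_x\sigma|\le6a/\ell$, so $\sigma$ is 4-Lipschitz there.

*(a) Lanes.* Sort the starts by $\sigma$ and cut them into consecutive *blocks* of $\mu$ starts, the last possibly smaller. There are $k\le2m/\mu$ blocks. Let $R_j$ be the convex hull of block $j$, and let $p_j$ be a start in it with the largest abscissa. *Start lane* $j$ runs from $p_j$ toward $\mathbf d$ as far as $x=2\ell/3$.

Starts whose $\sigma$-values lie in an interval of length 40 are within 21 of a common line. Their disjoint unit discs then lie in a $44\times(2a+2)$ rectangle, so there are fewer than $43a<\mu$ of them. Two distinct blocks with indices of equal parity have a full block between them, so their $\sigma$-ranges are more than 40 apart. Consequently:

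(∗) The sets $R_j\cup(\text{start lane }j)$, for distinct $j$ of equal parity, are more than 10 apart.

Define goal blocks, hulls $R'_j$, points $p'_j$ and *goal lanes* by the mirror construction. The goal lanes run from $x=\ell/3$ to the points $p'_j$ along rays from $\mathbf s$, and the mirror image of (∗) holds. All start and goal lanes have slope at most $1/500$ in absolute value.

*Cross lane* $j$ is the vertical segment $x=\ell/3+11j$, $|y|\le2a$. Packing gives $m\le(a+1)^2$, and hence $11k<\ell/3$. So each cross lane meets all start lanes and all goal lanes.

*(b) Routes.* Add all boundaries $\partial R_j$ and $\partial R'_j$ to both $G$ and $Z$. Boundaries are taken in the plane, so a degenerate hull is its own boundary. The network stays connected and (ii) still holds. Form $X$ from this enlarged pair.

The nearest-point projection onto $R_j$ is 1-Lipschitz, and it maps $X$ into $X$ because $\partial R_j\subset X$. Each start in block $j$ therefore has a shortest $X$-path to $p_j$ that stays in $R_j$. We call it a *feeder*. Its length is at most $\delta$. Goals have feeders in the same way.

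An agent with start block $j$ and goal block $j'$ follows its start feeder, start lane $j$, cross lane $j$, goal lane $j'$ and its goal feeder. This route has length $O(D)$ and lies in the convex hull of the terminals. The tubes of the lanes and the 51-neighborhoods of the added boundaries have total area $O(kD)=O(m/\lambda)$.

*(c) Timing.* Serve the group in eight successive rounds, according to the parities of $j$ and $j'$ and the direction of travel on the cross lane. Put $f=x+y$ in an upward round and $f=x-y$ in a downward round. Along the three lanes of a route, $f$ increases at a rate between $1/2$ and $3/2$ per unit length.

Greedily give the agents colors $\kappa\in\{1,\dots,2\mu\}$ so that agents sharing a start block or a goal block have different colors. The *phase* of an agent on a lane at time $t$ is $t-2f(\text{position})$. An agent of color $\kappa$ travels its three lanes with phases $3\kappa h$, $3\kappa h+h$ and $3\kappa h+2h$, and waits for time $h$ at each of the two corners. When it moves on a lane, its speed is between $1/3$ and 1. It traverses its feeders at unit speed, immediately before and after the lanes. A round lasts $O(\mu h+D)=O(\lambda^2D)$.

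*(d) Sparseness.* First take two agents on lanes. If their phases differ by at least $h$, then their $f$-values differ by at least $h/2$, so they are more than 10 apart. Otherwise they have the same color $\kappa$, and hence different start blocks and different goal blocks. After subtracting $3\kappa h$, their phases lie in a common one of the intervals
$$[0,h),\qquad(0,2h),\qquad(h,2h].$$
They are then on two different start lanes, cross lanes or goal lanes, respectively. In each case they are more than 10 apart.

Now let one agent be on a start feeder in $R_j$, and suppose that another active agent is within 10 of it. The second agent has abscissa at most $a+10<\ell/3$. By (∗), it also belongs to start block $j$. So the times at which the two pass $p_j$ differ by at least $3h$.

If both are on feeders, their $d_X$-distances to $p_j$ differ by at least $3h$, contrary to (9). If the second is on the start lane, its abscissa exceeds that of $p_j$ by at most 10. It is then within 11 of $p_j$ and left $p_j$ at most 33 time units earlier. The first agent is within 21 of $p_j$, so by (9) it reaches $p_j$ within time $h$. This is impossible because $h+33<3h$. Goal feeders are symmetric, and the claim is proved.

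**Completeness and arrival times.** Every route of a group of scale $D$ stays within $O(\lambda D)$ of its start tile. There are $O(\lambda^4)$ tiles within such a distance, and each is the start tile of $O(\lambda^2)$ groups. Thus the routes of one group come within 10 of the routes of $O(\lambda^6)$ other groups of that scale. Greedy coloring divides these groups into $O(\lambda^6)$ classes, within each of which all plans can run simultaneously. Scale $D$ therefore takes time $O(\lambda^8D)$.

Run the scales in increasing order. The durations form a geometric series, so $A_i$ finishes by time $O(\lambda^8\ell_i)$ on a route of length $O(\lambda\ell_i)$. Apply Lemma 1. The tubes of the routes lie in $\mathcal E$ by convexity, and the discs $B(z,r_z+2)$ lie in $\mathcal S\cup\mathcal D$. The area to be cleared beyond $N(\Gamma)$ is $O((\alpha+n)/\lambda)=O(\alpha/\lambda)$. Taking $\lambda=\lceil C'/\varepsilon\rceil$ with a large absolute constant $C'$ proves (2) under (1).

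For the last assertion, choose $\Gamma$ with $F(\Gamma)\le F^*+\varepsilon\Phi^*/3$. Then $|N(\Gamma)|\le4\Phi^*/3$. Since $F\ge F^*+\varepsilon\Phi^*$, condition (1) holds with $\varepsilon/2$ in place of $\varepsilon$. ∎

## Appendix B. Proofs of Corollaries 1 and 2

**Area of a forest.** Let $\Gamma$ be a minimum Steiner forest. Grow each tree, one segment at a time, from a terminal. The unit disc at that terminal lies in $\mathcal S\cup\mathcal D$, so $F(\Gamma)\le2W$. Each tree has length greater than 2, so $|N(\Gamma)|\le2W+\pi W/2\le4W$.

Moving the agents one at a time along $\Gamma$ is a sparse plan, and Lemma 1 gives completeness when $F\ge2W$. If $F\ge(2+\varepsilon)W$, apply Theorem 1 with $\varepsilon/4$.

**Length of a forest.** Straight segments give $W(J)\le|J|d_{\max}$. For the other bound we follow [12]. Take $m=|J|$ points in a box of width $w$ and height $g$, and put $k=\lceil\sqrt m/2\rceil$. Consider the $k+1$ horizontal chords at heights $jg/k$, and the $k$ chords halfway between them. The distances from any point of the box to these two families sum to $g/(2k)$. Join the chords of one family by a vertical side and attach each point vertically. One of the two families gives a network of length at most
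$$(k+\tfrac12)w+g+\frac{mg}{4k}.$$
Apply this to the bounding boxes of the starts and of the goals. Their widths sum to at most $2d_{\max}$, and so do their heights. One segment of length at most $d_{\max}$ joins the two networks. Since $k+m/(4k)\le\sqrt m+1$, we obtain (3).

**Condition (4).** If $F\ge(6\sqrt n+18)d_{\max}$, then $F\ge3W$. Suppose instead that $F\ge2nd_{\max}$. For $n\ge16$ we have $2\sqrt n+6\le7n/8$, so $F\ge(2+2/7)W$. For $n<16$, clear the $n$ straight corridors, move the agents one at a time in increasing order of $\ell_i$, and apply Lemma 1. This proves Corollary 1.

**Priorities.** Lemma 1 allows any agent to remain inactive throughout. The preceding arguments therefore apply to $A_1,\dots,A_b$ alone, with $W_b$ in place of $W$. Together with the last assertion of Theorem 1, this proves Corollary 2. ∎

## Appendix C. Proof of Theorem 2

**Part (a).** Put $\kappa=1/(15\varepsilon)\ge1$ and $H=3\kappa$. Divide the segments $[0,H]\times\{0\}$ and $[0,H]\times\{1\}$ into equal pieces of length at most $1/(10\kappa)$. Shorten each piece by $7r$ at both ends, and assign an agent to travel from its left end to its right end. Two more agents travel from $(0,0)$ to $(0,1)$ and from $(H,0)$ to $(H,1)$. All radii equal $r$. Let $\mathcal S$ and $\mathcal D$ consist of the discs of radius $3r$ around the starts and the goals, and let $\mathcal E$ be a large square. We let $r\to0$ with the pieces fixed.

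The two long segments and the left vertical segment form a route system. Hence
$$\Phi^*\le2r(2H+1)+o(r).$$

Suppose that $L_i\le\kappa\ell_i$ for all $i$. The bodies of the horizontal agents then stay in the strips $|y|\le1/8$ and $|y-1|\le1/8$. A line visited by the center of a disc meets the swept region in length at least $2r$. Integrating over vertical lines shows that the strips contain free area at least $4rH-o(r)$.

The two vertical agents stay within $\kappa$ of their starts, so they sweep disjoint regions. Integrating over horizontal lines shows that each sweeps area at least $2r\cdot\frac34$ between the strips. The ratio of the free area to $\Phi^*$ is thus at least
$$\frac{2H+3/2}{2H+1}-o(1)=1+\frac1{12\kappa+2}-o(1).$$
This exceeds $1+\varepsilon$ for small $r$, because $12\kappa+2<15\kappa$.

**Part (b).** We use a packing lemma, which is also needed in Appendix D.

**Lemma 5.** *Suppose that the terminals are at least $4r$ apart. Any continuous paths joining $\mathbf s_i$ to $\mathbf d_i$ for $i\in J$ contain $\Omega(W(J)/r)$ points that are at least $2r$ from each other and from all terminals.*

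*Proof.* Take a maximal set $P$ of such points. The open discs of radius $2r$ around the terminals are disjoint, and none contains a whole path. A path that enters one of them meets its boundary at a point at least $2r$ from every terminal. So every point of the paths is within $6r$ of $P$.

Join the pairs of points of $P$ at distance at most $12r$, and join each terminal of $J$ to a point of $P$ within $6r$. This network connects $\mathbf s_i$ to $\mathbf d_i$ for every $i\in J$. By packing, each point of $P$ is an end of $O(1)$ segments. Hence $W(J)=O(r|P|)$. ∎

Place $n$ starts in the unit square on a grid of mesh $1/\lceil\sqrt n\rceil$, and translate them by $(2,0)$ to obtain the goals. Define $\mathcal S,\mathcal D,\mathcal E$ as in part (a). Then $d_{\max}\le4$ for small $r$. A connecting network must leave each of the disjoint open discs of radius $1/(2\lceil\sqrt n\rceil)$ around the starts, so $W\ge\sqrt n/4$. Lemma 5 gives $F^*\ge\Omega(rW)-18\pi nr^2$. This is $\Omega(r\sqrt n)$ for small $r$. ∎

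## Appendix D. Proof of Theorem 3

We first solve a token problem on a grid, arranging that tokens pass through cells in unbroken convoys. We then convert the token plan into a motion of discs and obstacles.

**Convoys on a grid.** Two cells are adjacent if they share a side. In one step, every token may stay or move to an adjacent cell.

**Lemma 6.** *Consider $q$ tokens on a rectangular grid, with distinct start cells and distinct goal cells. Suppose that the two cells of each token lie in the same component of a cell set $Y$ and have $\ell_\infty$-distance at most $\tau$, a power of two. Then the tokens can be delivered in $O(\tau)$ steps with at most $K$ tokens in any cell, where $K$ is absolute. Moreover, there are cell sets $V_s$, containing the cells occupied after step $s$, with*
$$|V_s|=O(q),\qquad |V_0|+\sum_{s\ge1}|V_s\setminus V_{s-1}|=O(|Y|).\tag{11}$$

*Proof.* *(a) Groups.* The scale $D$ of a component of $Y$ is the smaller of $\tau$ and the least power of two that is at least its size. The component has at least $D/2$ cells, and its tokens have distance at most $D$. Group the tokens of scale $D$ by the $D\times D$ tile that contains their start.

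For a group of $m$ tokens, let $R$ be the concentric $5D\times5D$ square, clipped to the grid. Let $Y_R$ consist of the cells of $R$ in components of scale $D$. Then $\sum|Y_R|\le25|Y|$, where the sum is over all groups.

A component of $Y_R$ that contains a terminal cell of the group has at least $D/2$ cells. Indeed, it is either a whole component of $Y$ or it reaches the edge of the $5D\times5D$ square. Joining these components by paths of $O(D)$ cells gives a connected set $Y'\subset R$ of size $O(|Y_R|)$ that contains all terminal cells of the group. Note also that $m+D=O(|Y_R|)$.

After transposing if necessary, $R$ has $w\le5D$ columns and at most $w$ rows. It has at least $k=\lceil m/w\rceil$ rows. The *yard* of the group is the intersection of the first $k$ rows and the first $\min(m,w)$ columns of $R$. It has at most $2m$ cells.

*(b) Trees.* Sort the starts by row and cut them into $k$ blocks of $w$ starts, the last possibly smaller. Let block $j$ have $m_j$ starts. Its *band* consists of the rows of $R$ from its first start to its last. A row contains at most $w$ starts, so it lies in at most two bands.

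The cells of $Y'$ in a band, together with the two extreme rows and the first column of the band, form a connected graph. Its root is the first cell of the first row of the band. Choose a maximal set of vertices with mutual graph distances greater than $2w$. If the graph has $y$ vertices, this set has $O(1+y/w)$ members. Join each member to the root by a path of at most $2w$ cells in the band, and take a breadth-first tree. Its depth is at most $4w$. The $k$ trees have total size $O(|Y'|+kw)=O(|Y_R|)$.

Attach a *tail* to the root of tree $j$. The tail follows the root's row to column $j$, then that column to row $j$, then row $j$ to column 1, and finally row $j$ to column $m_j$. We regard it as a path of $O(w)$ distinct nodes, even if cells repeat. Each cell represents $O(1)$ nodes of the trees and tails of the group.

*(c) Motion.* Number the tokens of block $j$ in a depth-first preorder of their starts. Token $u$ leaves its start so that, moving at every step, it reaches the root at step $4w+u$. It then continues along the tail. When token 1 reaches the end of the tail, the whole block stops. It now fills the first $m_j$ cells of row $j$, which lie in the yard.

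The tokens that pass through any given node have consecutive numbers. They therefore visit it one at a time and at consecutive steps. Apart from tokens waiting at their starts, each node is occupied during a single time interval.

The same construction for the goals, reversed in time, takes the tokens from suitable yard cells to their goals. Between the two motions, rearrange the tokens inside the yard by Fact 2, using dummies in empty cells. The group finishes in $O(w)=O(D)$ steps.

Run the groups of one scale simultaneously, and run the scales in succession. This takes $O(\tau)$ steps. A cell lies in at most 25 rectangles $R$ of one scale, so it never holds more than an absolute number $K$ of tokens. Let $V_s$ consist of all terminal cells, all yards and the currently occupied cells. Then $|V_s|=O(q)$. A cell enters $V_s$ only when one of its nodes becomes occupied, which happens at most once per node. This proves (11). ∎

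**Moving the obstacles.** Suppose that a motion in the empty environment is divided into stages, and that during stage $s$ all bodies lie in a set $U_s\subset\mathcal E$ with $|U_s|\le2\pi n$. Let $U_0$ be the union of the bodies at the beginning.

The free area always equals $F+2\pi n\ge|U_s|$. Hence the obstacle material inside $U_s$ fits into the free space outside $U_s$. Before stage $s$, halt the agents and transfer this material at rate $\dot\Delta$. Since $U_{s-1}$ is already free, all pauses together last at most
$$\frac1{\dot\Delta}\sum_s|U_s\setminus U_{s-1}|.$$
We call the sum the *work*. To prove (5), it suffices to find such a motion with duration $O(\max_{i\in J}\ell_i)$ and work $O(W(J))$. We may split $J$ into $O(1)$ parts and serve them in turn.

A single agent can follow its straight segment, modified by Lemma 1, in stages of length at most $1/3$. For $U_s$, take the resting bodies and a disc of radius $4/3$, intersected with $\mathcal E$. Its area is at most $\pi(n+7/9)\le2\pi n$, and the work is $O(\ell_i)$. This settles the case of bounded $n$.

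**From tokens to discs.** Put $M=60(K+1)$, and tile $\mathcal E$ with congruent rectangular cells whose sides lie in $[M,2M]$. In each cell choose $2K$ *berths*, at least 30 from each other and from the boundary of the cell. Assign each terminal to one cell that contains it. A cell contains $O(1)$ terminals. By greedy coloring and further splitting, we may assume that no cell is assigned two starts or two goals of $J$. For large $n$ we may also assume that $|J|\le\beta n$, where $\beta$ is a small absolute constant.

Let $Y$ be the set of closed cells met by a minimum Steiner forest for $J$. Each tree has length at least 4, so $|Y|=O(W(J))$. Apply Lemma 6 with $\tau=O(\max_{i\in J}\ell_i)$.

In an initial stage, each agent moves straight from its start to a berth in its cell. In a final stage, it moves straight from a berth to its goal. In these two stages no other agent of $J$ is assigned to the same cell.

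Each token step is one further stage. Give every moving agent its own berth in its target cell, vacant at the beginning of the stage. This is possible because at most $K$ berths are occupied and at most $K$ agents arrive. The agent follows the segment between its two berths, with detours along circles of radius 10 around all other berths.

Every move has length $O(1)$ and stays in one cell or in two adjacent cells. Color the moves of a stage with $O(1)$ colors so that moves of the same color use cells that do not touch. Execute the colors in turn. This is a sparse plan whose stages last $O(1)$ each.

Apply Lemma 1. The bodies stay in $\mathcal E$ by Assumption 2. During token step $s$, let $U_s$ consist of the resting bodies outside $J$ and the points of $\mathcal E$ within 5 of a cell of $V_{s-1}\cup V_s$. For the initial and final stages, use the first and last of the sets $V_s$. By (11), $|U_s|\le\pi n+O(|J|)\le2\pi n$ for small $\beta$, and the work is $O(W(J))$. This proves (5).

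**Lower bound.** Apply Lemma 5 to the trajectories of $J$. It gives $\Omega(W(J))$ disjoint open unit discs outside $\mathcal S\cup\mathcal D$, each of which is obstacle-free at some time in $[0,T]$. List these times as $t_1\le t_2\le\cdots$, and put $t_0=0$. Every point of the discs lies either in the initial spare region or in some $\Delta(t_{j-1})\setminus\Delta(t_j)$. Their total area is therefore at most $F+\dot\Delta T$, which proves (6). ∎

## Appendix E. Proof of Theorem 4

Put $\theta_i=\ell_i+W_i/\dot\Delta$ and $J_k=\{i:2^{k-1}<\theta_i\le2^k\}$. Every $i\in J_k$ has $\ell_i\le2^k$. If $i$ is the largest index in $J_k$, then $W(J_k)\le W_i\le2^k\dot\Delta$. By Theorem 3, $J_k$ can be delivered in time $O(2^k)$. Serving the nonempty sets $J_k$ in increasing order of $k$ gives $T_i=O(\theta_i)$, which is (7).

Now suppose that some scheme meets ordered deadlines $C_1\le\dots\le C_n$. Then $C_i\ge\ell_i$, and that scheme delivers $A_1,\dots,A_i$ by time $C_i$. If $F\le cW_i/2$, then (6) gives $C_i\ge cW_i/(2\dot\Delta)$. Hence $\theta_i=O(C_i)$. ∎

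## Appendix F. Proof of Lemma 1

Let $O_z$ be the open disc of radius $r_z+1$ around terminal $z$. These discs are pairwise disjoint. Consider a maximal time interval during which the route of an agent lies in $O_z$, where $z$ belongs to another agent. On this interval, replace the route by uniform motion along the shorter arc of $\partial O_z$ between the same endpoints. The arc is at most $\pi/2$ times as long as its chord. So the new route is $(\pi/2)$-Lipschitz and at most $\pi/2$ times as long as the old one.

An active agent now avoids every disc $O_z$ of the other agents, and hence every resting agent. Each position has moved by at most the diameter of $O_z$, which is at most 4. Active agents thus remain at least 2 apart. A body centered on $\partial O_z$ lies in $B(z,r_z+2)$. Slowing the whole motion by the factor $\pi/2$ restores the speed limit. ∎
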